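\documentclass[twocolumn]{article}
\usepackage[margin=1.8cm]{geometry}
\usepackage{times,amsmath,amssymb,bm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newcommand{\tr}{^{\sf T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prox}{\mathrm{prox}}
\allowdisplaybreaks

\title{A Running-Sum Proof for Local Adapt-Then-Combine Algorithms:\\
Communication Acceleration from One Completed Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the linear convergence theorem of Guo, Shi, Xu and Cao for FlexATC, a family of distributed proximal gradient algorithms that communicate with probability $p$ at each iteration. The stepsize range, the rate and the constant are those of the original theorem. The proof tracks the running sum of the communicated errors. For both outcomes of the coin, the next error is bounded by a single expression that is affine in the coin. Replacing the coin by $p$ and completing a square reduces the theorem to the contraction of a gradient step. No primal-dual reformulation, invariant-subspace argument, case distinction on the stepsize or supermartingale theorem is needed. The same argument yields the sublinear rate for convex losses, and it retains the linear rate when each link flips its own coin.
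\end{abstract}

\section{Introduction}
Let $n\geq2$ agents on a connected network seek a solution of
\begin{equation}\label{problem}
\min_{x\in\mathbb{R}^d}\ f(x)+r(x),\qquad f\triangleq\frac1n\sum_{i=1}^nf_i,
\end{equation}
where the smooth convex loss $f_i$ is known to agent $i$ alone, and the convex, possibly nonsmooth, term $r$ is known to all.

Corrected gradient methods such as EXTRA \cite{EXTRA}, NIDS \cite{NIDS} and exact diffusion \cite{ED} solve the smooth problem with a constant stepsize. The frameworks of \cite{PUDA,ABC} unify such methods, including those of Adapt-Then-Combine (ATC) type, and give linear rates with a common term $r$. All of them communicate at every iteration. ProxSkip \cite{ProxSkip} showed that skipping communication at random can lower the communication complexity, and this idea was developed in RandProx \cite{RandProx} and MG-Skip \cite{MGSkip}.

Guo, Shi, Xu and Cao \cite{FlexATC} joined these two lines of work in the framework FlexATC. Their main result \cite[Theorem~2]{FlexATC} is that, for $\mu$-strongly convex and $L$-smooth losses, the mean squared error decays at the rate
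\begin{equation}\label{zeta}
\zeta\triangleq\max\{(1-\alpha L)^2,\ (1-\alpha\mu)^2,\ 1-p^2\sigma\},
\end{equation}
where $\alpha\in(0,2/L)$ is the stepsize, $p$ is the communication probability, and $\sigma$ measures the connectivity of the network.

\begin{table*}[!t]
\renewcommand\arraystretch{1.3}
\centering
\caption{The steps of the two proofs of the linear rate.}\label{table}
\small
\begin{tabular}{lll}
\hline
Step & Proof in \cite{FlexATC} & This paper\\
\hline
Error recursion & optimality system and reformulation through $\sqrt{\bm B}$ & running sum $\bm s^{k+1}=\bm s^k+\theta_k\bm z_o^k$\\
Randomness & primal and dual second moments, branch by branch & one use of $\E\theta_k=p$\\
Cross terms & created in both moments by substitution, then cancelled & one completed square\\
Spectral gap & invariance of the range of $\sqrt{\bm B}$ & $\bm B^2\succeq\sigma\bm B$, valid on the whole space\\
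Gradient step & two cases for the stepsize & triangle inequality\\
Almost sure limit & Robbins--Siegmund theorem & a geometric series\\
\hline
\end{tabular}
\end{table*}

The purpose of this paper is to prove that theorem with fewer steps and lighter tools; see Table~\ref{table}. The contributions are the following.
\begin{itemize}
\item We prove the linear rate \eqref{zeta} with the original constant, together with almost sure convergence of the primal and dual iterates. The whole effect of the network and of the coin is contained in the two displays \eqref{pathwise} and \eqref{square}.
\item We derive the convex result \cite[Theorem~1]{FlexATC} from the same inequality, and supply an averaging step that is missing from its original proof.
\item As a by-product, we show that the linear rate does not require a coin shared by the whole network.
\end{itemize}

Section~\ref{sec:framework} recalls FlexATC and identifies what we take from earlier analyses. Section~\ref{sec:main} contains the theorems and their proofs, and Section~\ref{sec:conclusion} closes the paper.

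\emph{Notations:} $\|\cdot\|$ is the Euclidean norm, and $\|v\|_H^2\triangleq\langle v,Hv\rangle$ for $H\succeq0$. The all-ones vector of $\mathbb{R}^n$ is $\bm1$. A vector of $\mathbb{R}^{nd}$ consists of $n$ blocks in $\mathbb{R}^d$, and it is \emph{consensual} if they are equal. For $H\in\mathbb{R}^{n\times n}$ we write $\bm H\triangleq H\otimes I_d$.

\section{Framework: FlexATC}\label{sec:framework}
\subsection{Problem and network settings}
\begin{Assumption}\label{ass1}
Each $f_i:\mathbb{R}^d\to\mathbb{R}$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, where $0\leq\mu\leq L$ and $L>0$. The function $r$ is proper, closed and convex. Problem \eqref{problem} has a solution $x^\star$.
\end{Assumption}
A solution exists and is unique if $\mu>0$. For $\mu=0$, its existence is also presupposed in \cite{FlexATC}.

\begin{Assumption}\label{ass2}
The symmetric matrices $A,B\in\mathbb{R}^{n\times n}$ satisfy $A\bm1=\bm1$, $B\succeq0$, $\mathrm{null}(B)=\mathrm{span}(\bm1)$ and $A^2\preceq I-B$.
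\end{Assumption}
In \cite{FlexATC}, $A$ and $B$ are also polynomials in a mixing matrix $W$, which matters only for the implementation. Let $\sigma$ be the smallest positive eigenvalue of $B$, written $\sigma_m(\bm B)$ there. Each eigenvalue $\lambda$ of $B$ satisfies $\lambda^2\geq\sigma\lambda$, so $\bm B^2\succeq\sigma\bm B$.

Put $F(\bm x)\triangleq\sum_if_i(x_i)$ and $R(\bm x)\triangleq\sum_ir(x_i)$. Then $F$ is $\mu$-strongly convex and $L$-smooth, and $\prox_{\alpha R}$ applies
$\prox_{\alpha r}(x)\triangleq\mathrm{argmin}_v\{\alpha r(v)+\frac12\|v-x\|^2\}$
to each block.

We import only the following textbook facts. Proximal mappings are nonexpansive, and for $\alpha>0$ a point $x$ solves \eqref{problem} if and only if $x=\prox_{\alpha r}(x-\alpha\nabla f(x))$ \cite[Lemma~2.4 and Proposition~3.1]{CW}. For any $\bm x,\bm x'$, with $\bm e=\bm x-\bm x'$ and $\bm g=\nabla F(\bm x)-\nabla F(\bm x')$, one has \cite[Theorems~2.1.5 and~2.1.12]{Nesterov}
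\begin{gather}
\|\bm g\|^2+\mu L\|\bm e\|^2\leq(L+\mu)\langle\bm g,\bm e\rangle,\label{coco}\\
\|\bm g\|^2\leq2L\big(F(\bm x)-F(\bm x')-\langle\nabla F(\bm x'),\bm e\rangle\big).\label{bregman}
\end{gather}
Inequality \eqref{bregman} is needed only for the sublinear rate.

\subsection{Algorithm description}
Fix $\alpha>0$ and $p\in(0,1]$. Let $\theta_0,\theta_1,\ldots\in\{0,1\}$ be independent coins with mean $p$, and set $\bm A_k\triangleq\theta_k\bm A+(1-\theta_k)\bm I$ and $\bm B_k\triangleq\theta_k\bm B$. From a given $\bm x^0$ and $\bm y^0=\bm0$, FlexATC iterates
\begin{subequations}\label{alg}
\begin{align}
\bm w^k&=\bm x^k-\alpha\nabla F(\bm x^k),\qquad\bm z^k=\bm w^k+\bm y^k,\\
\bm x^{k+1}&=\prox_{\alpha R}(\bm A_k\bm z^k),\\
\bm y^{k+1}&=\bm y^k-p\bm B_k\bm z^k.\label{alg-y}
\end{align}
\end{subequations}
The agents communicate only when $\theta_k=1$. We write $\E_k$ for the expectation conditional on the randomness before iteration $k$. For fixed $k$ the iterates are bounded random vectors, so all moments are finite.

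We compare the iterates with
\begin{gather*}
\bm x^\star\triangleq\bm1\otimes x^\star,\qquad
\bm w^\star\triangleq\bm x^\star-\alpha\nabla F(\bm x^\star),\\
\bm z^\star\triangleq\bm1\otimes\big(x^\star-\alpha\nabla f(x^\star)\big),
\end{gather*}
and write $\bm x_o^k\triangleq\bm x^k-\bm x^\star$, and likewise $\bm w_o^k$ and $\bm z_o^k$. Since $\bm z^\star$ is consensual and $x^\star$ solves \eqref{problem},
\begin{equation}\label{fixed}
\bm A_k\bm z^\star=\bm z^\star,\quad\bm B\bm z^\star=\bm0,\quad\prox_{\alpha R}(\bm z^\star)=\bm x^\star.
\end{equation}
The blocks of $\bm z^\star-\bm w^\star$ sum to zero, so this vector lies in $\mathrm{null}(\bm B)^\perp=\mathrm{range}(\bm B)$.

The theorems of \cite{FlexATC} are stated in terms of the dual iterate $\bm u^k\triangleq p\sqrt{\bm B}\sum_{j<k}\theta_j\bm z^j$ and the unique $\bm u_b^\star\in\mathrm{range}(\bm B)$ with $\sqrt{\bm B}\bm u_b^\star=\bm w^\star-\bm z^\star$. We use these vectors only to express the results in their original form.\footnote{In \cite{FlexATC}, the reference point is specified by $\bm w^\star=\bm x^\star-\alpha\nabla F(\bm x^\star)$, $\bm x^\star=\prox_{\alpha R}(\bm A\bm z)$ and $\sqrt{\bm B}\bm z=\bm0$, where $\bm z=\bm w^\star-\sqrt{\bm B}\bm u_b^\star$. These are the same points as ours. Ours satisfy the system by \eqref{fixed}. Conversely, the system gives $\bm z=\bm1\otimes z$ and $\bm x^\star=\bm1\otimes x^\star$ with $x^\star=\prox_{\alpha r}(z)$. Averaging the blocks of $\bm z$ gives $z=x^\star-\alpha\nabla f(x^\star)$, so $x^\star$ solves \eqref{problem} and $\bm z=\bm z^\star$.}

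\subsection{Relation to existing analyses}
\noindent\textbf{1) The case $p=1$:} The closest argument is that of Alghunaim, Ryu, Yuan and Sayed \cite[Theorem~1]{PUDA}, whose rate has $1-\alpha\mu(2-\alpha L)$ in place of the first two terms of \eqref{zeta}. The reference point and the joint use of $A^2\preceq I-B$ and nonexpansiveness appear there. That proof squares the primal and dual recursions separately, cancels their cross terms, and shows that the dual error stays in the range of $\sqrt{\bm B}$. The proof in \cite{FlexATC} follows the same plan, with an expectation in each of the two expansions.

\noindent\textbf{2) The case $p<1$:} The weight $1/p^2$ on the dual error and the form of Lemma~\ref{lem2} below go back to ProxSkip \cite{ProxSkip}. For $r=0$ and $A=I-B$, the rate \eqref{zeta} is contained in \cite[Theorem~4]{RandProx}. The case of a general $r$, with $A=I-B$ and a multi-gossip matrix $B$, is treated in \cite[Theorem~1]{MGSkip}. Our use of a Bregman divergence in the convex case follows \cite[Theorem~11]{RandProx}.

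\noindent\textbf{3) The present proof:} Running sums of iterates are familiar from EXTRA \cite{EXTRA}. The analysis of NIDS \cite{NIDS} also avoids square roots, by means of a pseudo-inverse norm on an invariant subspace. Our Lyapunov function takes the same values as that of \cite{FlexATC}, and Lemma~\ref{lem2} is equivalent to \cite[Lemma~2]{FlexATC}. What we add is its derivation. We keep $\bm z_o^k$ unexpanded and bound the Lyapunov function before taking any expectation, so that neither second moment has to be computed.

\section{Main theoretical results}\label{sec:main}
Two lemmas serve both the convex and the strongly convex setting. The first introduces the running sum.

\begin{Lemma}\label{lem1}
Under Assumptions \ref{ass1} and \ref{ass2}, choose $\bm s^0$ with $p\bm B\bm s^0=\bm z^\star-\bm w^\star$, and let $\bm s^{k+1}\triangleq\bm s^k+\theta_k\bm z_o^k$. Then
\begin{equation}\label{sum}
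\bm w_o^k=\bm z_o^k+p\bm B\bm s^k.
\end{equation}
\end{Lemma}

{\it Proof}: Summing \eqref{alg-y} and using $\bm B\bm z^\star=\bm0$ gives $-\bm y^k=p\bm B(\bm s^k-\bm s^0)$. Hence $\bm w_o^k-\bm z_o^k=\bm z^\star-\bm w^\star-\bm y^k=p\bm B\bm s^k$. \hfill$\square$

\medskip
We measure the error by
\[
\Phi^k\triangleq\|\bm x_o^k\|^2+\|\bm s^k\|_{\bm B}^2.
\]
To translate into the notation of \cite{FlexATC}, note that $\bm u^k=p\sqrt{\bm B}(\bm s^k-\bm s^0)$ and $\bm u_b^\star=-p\sqrt{\bm B}\bm s^0$, so
\begin{equation}\label{dict}
\|\bm s^k\|_{\bm B}^2=p^{-2}\|\bm u^k-\bm u_b^\star\|^2.
\end{equation}

\begin{Lemma}\label{lem2}
Under Assumptions \ref{ass1} and \ref{ass2}, for every $k\geq0$,
\begin{equation}\label{key}
\E_k\Phi^{k+1}\leq\|\bm w_o^k\|^2+(1-p^2\sigma)\|\bm s^k\|_{\bm B}^2.
\end{equation}
\end{Lemma}

{\it Proof}: Write $\bm z=\bm z_o^k$, $\bm s=\bm s^k$ and $\theta=\theta_k$. By \eqref{fixed} and nonexpansiveness, $\|\bm x_o^{k+1}\|\leq\|\bm A_k\bm z\|$. For both values of the coin, $\bm A_k^2\preceq\bm I-\theta\bm B$ and $\theta^2=\theta$. Therefore
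\begin{align}
\Phi^{k+1}&\leq\|\bm z\|^2-\theta\|\bm z\|_{\bm B}^2+\|\bm s+\theta\bm z\|_{\bm B}^2\nonumber\\
&=\|\bm z\|^2+2\theta\langle\bm z,\bm B\bm s\rangle+\|\bm s\|_{\bm B}^2.\label{pathwise}
\end{align}
The vectors $\bm z$ and $\bm s$ depend only on earlier coins, so $\E_k$ replaces $\theta$ by $p$. Completing the square,
\begin{equation}\label{square}
\E_k\Phi^{k+1}\leq\|\bm z+p\bm B\bm s\|^2+\|\bm s\|_{\bm B}^2-p^2\|\bm B\bm s\|^2.
\end{equation}
Now apply \eqref{sum} and $\bm B^2\succeq\sigma\bm B$. \hfill$\square$

\subsection{Sublinear convergence rate}
The first theorem is \cite[Theorem~1]{FlexATC}, with an explicit constant in the $\mathcal{O}(1/K)$ bound. It is not used for the linear rate.

\begin{Theorem}\label{thm1}
Let Assumptions \ref{ass1} and \ref{ass2} hold, with $\alpha\in(0,2/L)$ and $p\in(0,1]$. Then $\nabla F(\bm x^k)\to\nabla F(\bm x^\star)$ and $\bm u^k\to\bm u_b^\star$, almost surely and in quadratic mean. The averages $\bar{\bm X}^K\triangleq\frac1K\sum_{k<K}\bm x^k$ and $\bar{\bm U}^K\triangleq\frac1K\sum_{k<K}\bm u^k$ satisfy
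\[
\E\big[\|\nabla F(\bar{\bm X}^K)-\nabla F(\bm x^\star)\|^2+\|\bar{\bm U}^K-\bm u_b^\star\|^2\big]\leq\frac{2\Phi^0}{\varrho K},
\]
where $\varrho\triangleq\min\{\alpha(2/L-\alpha),\sigma\}$.
\end{Theorem}

{\it Proof}: Put $\bm g^k\triangleq\nabla F(\bm x^k)-\nabla F(\bm x^\star)$ and $h^k\triangleq\langle\bm g^k,\bm x_o^k\rangle$. Inequality \eqref{coco} with $\mu=0$ reads $\|\bm g^k\|^2\leq Lh^k$, so
\[
\|\bm w_o^k\|^2=\|\bm x_o^k-\alpha\bm g^k\|^2\leq\|\bm x_o^k\|^2-\alpha(2-\alpha L)h^k.
\]
Insert this into \eqref{key}, use \eqref{dict}, and telescope to get
\begin{equation}\label{summable}
\E\sum_{k=0}^\infty\big(Lh^k+\|\bm u^k-\bm u_b^\star\|^2\big)\leq\Phi^0/\varrho.
\end{equation}
The terms of a nonnegative series with finite expectation tend to zero almost surely and in mean. Since $\|\bm g^k\|^2\leq Lh^k$, the two limits follow.

The function $D(\bm x)\triangleq F(\bm x)-F(\bm x^\star)-\langle\nabla F(\bm x^\star),\bm x-\bm x^\star\rangle$ is convex, and $D(\bm x^k)\leq h^k$ by the convexity of $F$. By \eqref{bregman} and Jensen's inequality,
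\[
\|\nabla F(\bar{\bm X}^K)-\nabla F(\bm x^\star)\|^2\leq2LD(\bar{\bm X}^K)\leq\frac2K\sum_{k<K}Lh^k.
\]
Also $\|\bar{\bm U}^K-\bm u_b^\star\|^2\leq\frac1K\sum_{k<K}\|\bm u^k-\bm u_b^\star\|^2$. Add the two bounds and apply \eqref{summable}. \hfill$\square$

\medskip
The proof in \cite{FlexATC} passes to $\bar{\bm X}^K$, without the factor $2$, by appealing to the convexity of $\|\cdot\|^2$. That does not suffice, because $\|\nabla F(\cdot)-\nabla F(\bm x^\star)\|^2$ need not be convex: for the scalar Huber loss it equals $\min\{x^2,1\}$. The function $D$ closes this gap, and the statement of their theorem is unaffected.

\subsection{Linear convergence rate}
We now prove the main theorem, \cite[Theorem~2]{FlexATC}.

\begin{Theorem}\label{thm2}
Let Assumptions \ref{ass1} and \ref{ass2} hold, with $\mu>0$, $\alpha\in(0,2/L)$ and $p\in(0,1]$. Then the rate \eqref{zeta} satisfies $\zeta<1$, and for every $k\geq0$,
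\begin{equation}\label{linear}
\E\|\bm x^k-\bm x^\star\|^2\leq\zeta^k\big(\|\bm x^0-\bm x^\star\|^2+p^{-2}\|\bm u_b^\star\|^2\big).
\end{equation}
In addition, $(\bm x^k,\bm u^k)\to(\bm x^\star,\bm u_b^\star)$ almost surely.
\end{Theorem}

{\it Proof}: We have $\zeta<1$ because $0<\alpha\mu\leq\alpha L<2$ and $p^2\sigma>0$. With $\bm e=\bm x_o^k$ and $\bm g=\nabla F(\bm x^k)-\nabla F(\bm x^\star)$, inequality \eqref{coco} is the same as $\|\bm g-\frac{L+\mu}2\bm e\|\leq\frac{L-\mu}2\|\bm e\|$. Since $\bm w_o^k=\bm e-\alpha\bm g$, the triangle inequality gives the classical contraction
\begin{align*}
\|\bm w_o^k\|&\leq\big(|1-\alpha\tfrac{L+\mu}2|+\alpha\tfrac{L-\mu}2\big)\|\bm x_o^k\|\\
&=\max\{|1-\alpha L|,|1-\alpha\mu|\}\,\|\bm x_o^k\|.
\end{align*}
Thus \eqref{key} yields $\E_k\Phi^{k+1}\leq\zeta\Phi^k$, and so $\E\Phi^k\leq\zeta^k\Phi^0$. By \eqref{dict} and $\bm u^0=\bm0$, this implies \eqref{linear}. Finally, $\E\sum_k\Phi^k\leq\Phi^0/(1-\zeta)<\infty$. Hence $\Phi^k\to0$ almost surely, which by \eqref{dict} is the last claim. \hfill$\square$

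\subsection{Communication complexity analysis}
Take $\alpha=1/L$, $\kappa\triangleq L/\mu$ and $\epsilon\in(0,1)$. Then $\zeta\leq1-\min\{1/\kappa,p^2\sigma\}$, so $\E\|\bm x^K-\bm x^\star\|^2\leq\epsilon\Phi^0$ for
\[
K=\Big\lceil\max\Big\{\kappa,\frac1{p^2\sigma}\Big\}\log\frac1\epsilon\Big\rceil.
\]
If applying $\bm A$ and $\bm B$ takes $N$ communication rounds, the expected number of rounds is $NpK$. When $\kappa\sigma\geq1$, the choice $p=1/\sqrt{\kappa\sigma}$ leaves $K$ at its value for $p=1$ and uses
\[
\mathcal{O}\big(N\sqrt{\kappa/\sigma}\,\log(1/\epsilon)\big)
\]
rounds in expectation. This is the communication acceleration of \cite{FlexATC}.

\subsection{Extension to separately activated links}
The bound \eqref{pathwise} is affine in $\bm B_k$, so only the mean of $\bm B_k$ enters the rate. This gives an extension at little cost.

\begin{Proposition}\label{prop}
In the setting of Theorem \ref{thm2}, run \eqref{alg} with any independent random pairs $(A_k,B_k)$ of $n\times n$ matrices such that $A_k\bm1=\bm1$ and
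\[
0\preceq B_k\preceq B,\quad A_k\tr A_k\preceq I-B_k,\quad\E B_k=pB.
\]
Then \eqref{linear} holds, and $\bm x^k\to\bm x^\star$ almost surely.
\end{Proposition}

{\it Proof}: Write $\bm z=\bm z_o^k$. From $0\preceq B_k\preceq B$ we get $B_k\bm1=0$, so the equation $\bm B\bm t=\bm B_k\bm z$ is solvable. Let $\bm t$ be its least-norm solution, keep $\bm s^0$, and set $\bm s^{k+1}\triangleq\bm s^k+\bm t$. Then \eqref{fixed} and \eqref{sum} hold as before, and
\[
\|\bm t\|_{\bm B}^2=2\langle\bm t,\bm B_k\bm z\rangle-\|\bm t\|_{\bm B}^2\leq2\langle\bm t,\bm B_k\bm z\rangle-\|\bm t\|_{\bm B_k}^2\leq\|\bm z\|_{\bm B_k}^2.
\]
Together with $\|\bm x_o^{k+1}\|^2\leq\|\bm z\|^2-\|\bm z\|_{\bm B_k}^2$, this gives
\[
\Phi^{k+1}\leq\|\bm z\|^2+2\langle\bm z,\bm B_k\bm s^k\rangle+\|\bm s^k\|_{\bm B}^2.
\]
Taking $\E_k$ gives \eqref{square} and hence \eqref{key}. Since $\Phi^0$ is unchanged, the proof of Theorem~\ref{thm2} yields both claims. \hfill$\square$

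\medskip
For example, let $W$ be symmetric and doubly stochastic, let $c\in(0,1/2]$, and let $e_1,\ldots,e_n$ be the standard basis of $\mathbb{R}^n$. The matrix used by NIDS and exact diffusion is
\[
B=c(I-W)=c\sum_{i<j}W_{ij}(e_i-e_j)(e_i-e_j)\tr\preceq I.
\]
Let each link be active with probability $p$, independently across iterations. Take for $B_k$ the same sum over the active links, and $A_k=I-B_k$. Then $0\preceq B_k\preceq B\preceq I$ gives $A_k^2\preceq I-B_k$, so Proposition~\ref{prop} applies, whatever the dependence between links within an iteration. For $r=0$, sampling of this kind can also be analyzed by \cite[Theorem~4]{RandProx}, in terms of its variance parameters.

\section{Conclusion}\label{sec:conclusion}
Written in terms of a running sum, one step of FlexATC obeys a bound that is affine in the coin. One completed square then separates the gradient step from the network. This proves both convergence theorems of \cite{FlexATC} under their original hypotheses, and shows that the linear rate persists when links are activated separately.

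\end{document}
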